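# A sharp speed limit for unbiasing non-Markovian simulations with randomly timed bias updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive sampling methods change the bias potential before the system has equilibrated, and the recorded coordinate is usually not Markovian. We determine when the unbiased free energy can still be recovered. We consider reversible latent dynamics observed through finitely many cells, with a separate unknown generator for each of finitely many biases. The bias is switched at known rates that depend on the current cell. To each irreducible switching rule we attach a capacity $w$, the value of an explicit concave program. If the cells relax locally in time $\tau$ and $w\tau<4$, a weighted histogram is consistent, however high the barriers between the cells are. If $w\tau>4$, no estimator is consistent for all systems, even among those with global relaxation time at most $\tau$. The capacity vanishes exactly for simulated tempering. For metadynamics on a periodic grid with Poisson-timed hills, and with $\tau$ bounding the global relaxation time under every bias, the threshold is a net deposition of $4k_{\mathrm B}T$ per relaxation time. For regularly timed hills on a finite latent space, we give an estimator that is consistent at every hill height, provided that the bias is recurrent and the cells relax uniformly.

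## 1. Introduction

Free energies of metastable systems are commonly computed by adding bias potentials that make rare transitions frequent, and then removing the effect of the bias from the data. The weighted histogram analysis method (WHAM) [8] does this under the assumption that every biased simulation is in equilibrium. Wu and Noé [22] proposed to use transition counts instead, and their estimator led to the dTRAM and TRAM methods [21, 23]. They argued that local equilibrium inside the discrete states should suffice. Their convergence theorems do not require the discrete trajectory to be Markovian.

Those theorems concern a fixed number of simulations, each long enough for its transition frequencies to converge. The main intended application is different. In metadynamics [14], the bias is changed again and again in response to the trajectory, and no single simulation is long. For this case, with non-Markovian states, [22] gives only numerical evidence. It leaves open how fast local equilibration must be, compared with the changes of the bias, for *any* unbiasing method to work.

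This paper answers the question for biases updated at random times, apart from the critical case. The answer compares two rates. A switching rule can drive the system away from equilibrium at a maximal rate $w$, which counts both work and information. A reversible system with relaxation time $\tau$, when far from equilibrium, loses relative entropy at a rate of at least about $4/\tau$. We show that the free energy can always be recovered if $w<4/\tau$, and cannot always be recovered if $w>4/\tau$.

As in [22], each bias has its own unknown dynamics, and the sharp constant refers to this model. The obstruction is also present for ordinary Metropolis dynamics. If the biases are distinct up to constants, every rule other than simulated tempering fails on some Metropolis system with finite relaxation time.

Convergence results for adaptive biasing usually let the adaptation vanish [6, 19], or assume that the biased coordinate evolves autonomously [1]. Jourdain, Lelièvre and Zitt [13] showed that the time-averaged bias can have the wrong limit without the latter assumption. That result concerns one estimator. It is also known that switching between stable dynamics can cause transience [2, 3, 15], as in ratchet models [18]. To our knowledge, neither a threshold for recovering the free energy nor a converse covering all estimators has been given.

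Several of our tools are borrowed. The $L^p$ estimate follows the method of Holley and Stroock [9]. Its closest precursor is due to Eberle and Marinelli [7], who obtain sufficient stability conditions, containing the same factor $4$, for Feynman–Kac propagators with a prescribed schedule. The objective defining $w$ is the sum of the power and the information flow of Horowitz and Esposito [10]. Our first estimator uses importance weights over a finite window, as in off-policy evaluation [11]. The second uses time reversal in the manner of Jarzynski and Crooks [4, 12].

Section 2 describes the model. Section 3 gives the threshold for finitely many biases, and Section 4 treats metadynamics. Examples follow in Section 5. All proofs are in the appendices. Throughout, energies are in units of $k_{\mathrm B}T$, $\|\cdot\|$ is the maximum norm, and $c,C$ are positive constants that may change from line to line.

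## 2. Background

**Latent dynamics.** A *system* has a Polish state space $\mathcal Y$, an equilibrium distribution $\mu$, and a measurable map $f:\mathcal Y\to\mathcal S=\{1,\dots,n\}$, $n\ge2$. The level sets of $f$ are called *cells*. We wish to estimate $\pi_i=\mu(f=i)>0$, or equivalently the free energy $V_i=-\log\pi_i$.

Each *label* $k=1,\dots,K$ carries a known bias $U^k\in\mathbb R^n$. The biased distributions are
$$\mu^k(dy)\propto e^{-U^k_{f(y)}}\mu(dy),\qquad \pi^k_i\propto e^{-U^k_i}\pi_i .$$
Under label $k$, the state $Y_t$ follows a right-continuous Markov process that is reversible for $\mu^k$. Its generator is $A^k$ and its Dirichlet form is $\mathcal E^k$. This is a continuous-time version of the latent model used in the error analysis of [22]. It includes finite chains and reversible diffusions.

**Relaxation times.** Let $\tau_{\rm glob}$ and $\tau_{\rm loc}$ be the smallest constants such that, for all $k$ and $\varphi$,
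$$\operatorname{Var}_{\mu^k}\varphi\le\tau_{\rm glob}\,\mathcal E^k(\varphi),\qquad \sum_i\pi^k_i\operatorname{Var}_{\mu(\cdot|i)}\varphi\le\tau_{\rm loc}\,\mathcal E^k(\varphi).\tag{2.1}$$
Thus $\tau_{\rm loc}\le\tau_{\rm glob}$. A bound on $\tau_{\rm loc}$ does not restrict the barriers between cells.

**Switching rule.** The label $k_t$ starts at $1$. While $X_t=f(Y_t)$ equals $i$, the label jumps from $k$ to $l$ at a known rate $R_i(k,l)$, and $Y_t$ is left unchanged by the jump. We set $R_i(k,k)=0$, $r_{ik}=\sum_lR_i(k,l)$ and $\bar r=\max r_{ik}$.

An estimator $\hat\pi_t$ may use the biases, the rule and the trajectory $(X_s,k_s)_{s\le t}$. The latent space, $\mu$ and the generators are unknown. The estimator is *consistent* for a system if $\hat\pi_t\to\pi$ in probability.

**Assumption 2.1.** Each $A^k$ is ergodic, that is, $\mathcal E^k$ vanishes only on constants. The law of $Y_0$ has a density with respect to $\mu$.

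**Assumption 2.2.** We have $2\le K<\infty$, and the rates $\sum_iR_i$ are irreducible.

Assumption 2.1 holds throughout, and Assumption 2.2 holds in Section 3. We write $\mathcal C(\tau,B)$ for the class of systems with $\tau_{\rm glob}\le\tau$, $\min_i\pi_i\ge1/B$ and initial density at most $B$.

## 3. Estimation under a switching rule

### 3.1. Capacity of a rule

For a strictly positive probability array $\rho=[\rho_{ik}]$ on cells and labels, define
$$J_{ik}(\rho)=\sum_l\big(\rho_{il}R_i(l,k)-\rho_{ik}R_i(k,l)\big),$$
$$\Psi(\rho)=\sum_{i,k,l}\rho_{ik}R_i(k,l)\Big(U^l_i-U^k_i+\log\frac{\rho_{il}}{\rho_{ik}}\Big).$$
Here $J_{ik}$ is the net inflow into $(i,k)$ caused by switching. The energy difference in $\Psi$ gives the power supplied to the system. The logarithm gives the rate at which the label gains information about the cell.

Call $\rho$ *feasible* if $\sum_iJ_{ik}(\rho)=0$ for every $k$. The *capacity* of the rule is
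$$w=\sup\{\Psi(\rho):\rho\text{ feasible}\}.\tag{3.1}$$
This is a concave program in $nK$ variables with linear constraints. It does not involve the system.

The rule is *balanced* if there are weights $a_k>0$ such that, for every $i$, the vector $(a_ke^{-U^k_i})_k$ is stationary for $R_i$. These are the rules of simulated tempering [17], including its nonreversible variants.

**Theorem 3.1.** *We have $0\le w<\infty$, and $w=0$ if and only if the rule is balanced. Moreover, there is $F\in\mathbb R^K$ such that $b_{ik}=e^{F_k-U^k_i}$ satisfies*
$$\sum_{k,l}b_{ik}u_kR_i(k,l)\log\frac{u_l}{u_k}\le w\sum_kb_{ik}u_k\qquad\text{for all }i\text{ and all }u\in(0,\infty)^K.\tag{3.2}$$

*Proof.* See Appendix A.

### 3.2. A weighted histogram

Given data up to a large time $t$, put $L=(\log t)/(2\bar r)$ and $t'=t-L$.

**Step 1.** For $s\le t'$, compute
$$\omega_s=1_{\{\text{no switch in }(s,s+L]\}}\exp\Big(\int_s^{s+L}r_{X_vk_s}\,dv\Big).$$

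**Step 2.** Compute
$$N^k=\int_0^{t'}1_{\{k_s=k\}}\,ds,\qquad W^k_i=\int_0^{t'}1_{\{k_s=k\}}\,\omega_s\,1_{\{X_{s+L}=i\}}\,ds .$$

**Step 3.** Let $\hat k$ maximize $N^k$, and return
$$\hat\pi_{t,i}\propto e^{U^{\hat k}_i}\,W^{\hat k}_i .\tag{3.3}$$
If all entries vanish, return any probability vector.

The estimator uses pauses in the switching, and the weights undo the selection of those pauses by the trajectory. Pauses last only for a time of order $\log t$. They are therefore useful only if the rule has not driven the latent state far from equilibrium in the meantime.

### 3.3. Convergence analysis

**Theorem 3.2.** *Let $0<\tau<\infty$ and $w\tau<4$.*

1. *The estimator (3.3) is consistent for every system with $\tau_{\rm loc}\le\tau$.*
2. *There is $\alpha>0$, depending only on the rule and $\tau$, such that for every $B$ the error $t^\alpha\|\hat\pi_t-\pi\|$ is bounded in probability as $t\to\infty$, uniformly over $\mathcal C(\tau,B)$.*

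*Proof.* See Appendix B.

The size of the latent space does not enter these statements, and the estimator does not need to know $\tau$.

### 3.4. Impossibility above the threshold

Call two systems *inseparable* if the laws of their entire observed trajectories $(X_t,k_t)_{t\ge0}$ are not mutually singular. The two laws then dominate a common nonzero measure. If the systems have different $\pi$, no estimator is consistent for both.

**Theorem 3.3.** *Let $w\tau>4$, and let $\pi,\pi'$ be any two positive distributions on $\mathcal S$.*

1. *There are two inseparable systems with cell probabilities $\pi$ and $\pi'$. Both have a countable latent space, bounded jump rates and $\tau_{\rm glob}\le\tau$, and both start from their equilibrium distributions.*
2. *There is $c>0$ such that, for every large $H$, the latent space can instead be taken to have $n(H+1)$ points, with inseparability replaced by the following property. The observed laws up to time $e^{cH}$ have total variation distance at most $1-c$.*

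*Proof.* See Appendix C.

Theorems 3.2 and 3.3 together show that the threshold is $w\tau=4$, whether $\tau$ bounds the local or the global relaxation time.

The construction behind Theorem 3.3 chooses a generator for each label. To see that the failure does not depend on this freedom, call a countable system a *Metropolis system* if
$$A^k(y,y')=Q(y,y')\min\{1,\mu^k(y')/\mu^k(y)\},\qquad y\ne y',$$
for one symmetric proposal $Q$ with bounded row sums that does not depend on $k$.

**Theorem 3.4.** *Suppose that no two of the biases differ by a constant. There is an estimator consistent for all Metropolis systems with $\tau_{\rm glob}<\infty$ if and only if the rule is balanced.*

*Proof.* See Appendix D.

## 4. Metadynamics

Metadynamics adds a hill $g_i\in\mathbb R^n$ to the bias when the system is in cell $i$. Constants do not affect the dynamics, so we subtract the mean of each hill.

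**Assumption 4.1.** The hills are the columns of a symmetric positive semidefinite matrix $G$. Its null space consists of the constants, and its diagonal entries all equal $g_0$.

This holds for wrapped Gaussian hills on a uniform periodic grid. It also holds for hills of height $h$ supported on one cell, where $g_0=h(1-1/n)$. We call $g_0$ the *net height*.

The labels are now the biases $U$ in the lattice $\mathbb L=G\mathbb Z^n$, and $U(0)=0$. The relaxation times (2.1) are taken over all $U\in\mathbb L$.

### 4.1. Randomly timed hills

Let hills be added at the times of a Poisson process of rate $\theta$, so that $\bar r=\theta$. The net deposition rate is $\gamma=\theta g_0$.

**Theorem 4.2.** *Let Assumption 4.1 hold, and let $0<\tau<\infty$.*

1. *If $\gamma\tau<4$, the conclusion of Theorem 3.2(2) holds. In addition, $t^{-1}\int_0^t\mathbb E\|U(s)\|\,ds$ is bounded, uniformly in $t$ and over $\mathcal C(\tau,B)$.*
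2. *If $\gamma\tau>4$, the conclusion of Theorem 3.3(1) holds.*

*Proof.* See Appendix E.

**Remark 4.3.** The systems in the second statement move between cells at almost constant total energy and are weakly coupled to a heat bath. The hills heat them faster than the bath cools them.

### 4.2. Regularly timed hills

Now let hills be added at the times $1,2,\dots$, as in the experiments of [22], and let $U(t)$ include the hill added at time $t$. There are no long pauses, so (3.3) is unavailable. For finite latent spaces we use a different fact: a hill can be removed again, because the current cell tells us where it was placed.

Let $\mathbb L_L=\{-(g_{i_1}+\dots+g_{i_L}):i_1,\dots,i_L\in\mathcal S\}$. For an integer $\ell\ge1$, proceed as follows.

**Step 1.** For $L\le\ell$, $U\in\mathbb L_L$ and $i\in\mathcal S$, take the first $\ell^{2n+3}$ integer times $s$ with $(X_s,U(s))=(i,U)$. Let $\hat p_L(i,U;j)$ be the fraction of them for which $(X_{s+L},U(s+L))=(j,0)$.

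**Step 2.** Form the $n\times n$ matrix
$$\hat T_{ij}=\frac1\ell\sum_{L=1}^{\ell}\ \sum_{U\in\mathbb L_L}e^{-Lg_0-U_i}\,\hat p_L(i,U;j).\tag{4.1}$$

**Step 3.** Return a probability vector $x$ minimizing $\|x\hat T-x\|$.

At time $t$, use the largest $\ell$ for which the data in Step 1 are available.

**Theorem 4.4.** *Let Assumption 4.1 hold, let $\mathcal Y$ be finite with $\mu>0$, and let $\tau_{\rm loc}<\infty$. Suppose that $U(t)$ returns to $0$ infinitely often, almost surely. Then this estimator converges to $\pi$ almost surely, whatever the value of $g_0$.*

*The hypotheses on $\tau_{\rm loc}$ and on the returns hold for every finite Metropolis system whose proposal graph connects each cell internally and contains an edge between any two cells.*

*Proof.* See Appendix F.

## 5. Examples

### 5.1. Blind switching

Let $n=K=2$, $U^1=0$ and $U^2=(D,-D)$ with $D>0$, and let all switching rates equal $\theta$. Write $\rho_{i1}=m_i(1+x_i)/2$ and $\rho_{i2}=m_i(1-x_i)/2$. Then
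$$\Psi=\theta\sum_im_ix_i\big(U^2_i-2\operatorname{artanh}x_i\big).$$
The choice $m_1=m_2$, $x_2=-x_1$ is feasible and can maximize both terms at once. Hence
$$w=\theta\max_{0\le x<1}x\,(D-2\operatorname{artanh}x).$$
The critical relaxation time is asymptotic to $32/(\theta D^2)$ as $D\to0$, and to $4/(\theta D)$ as $D\to\infty$. Thus a rule can fail without using any feedback.

### 5.2. Rules that flatten the histogram

Under a balanced rule, the measure $a_ke^{-U^k_{f(y)}}\mu(dy)$ is stationary. The long-run histogram of a finite system is then proportional to $\pi_i\sum_ka_ke^{-U^k_i}$, which determines $\pi$. A rule that produces a flat histogram for two finite systems with different free energies therefore has $w>0$. By Theorem 3.3, every such rule has a finite speed limit.

### 5.3. Hill heights

Suppose that hills of net height $5k_{\mathrm B}T$ are added on a periodic grid at Poisson times with mean spacing $M_0$. By Theorem 4.2, the critical global relaxation time is $0.8\,M_0$. The width of the hills enters only through the net height.

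## 6. Conclusions

For randomly timed switching among finitely many biases, local equilibrium is enough to recover the free energy when $w\tau_{\rm loc}<4$. Above this value, even a bound on the global relaxation time is not enough. Simulated tempering is the only rule without such a limit. For Poisson-timed metadynamics, the same threshold holds for the global relaxation time, with the net deposition rate in place of $w$.

We have not settled the case $w\tau=4$, the sharp constant within Metropolis systems, or the threshold for regularly timed hills on general latent spaces. The two estimators show that the information is present in the data. Both discard much of that data, and we do not claim that they are efficient.

## Appendix A. Proof of Theorem 3.1

**Part (1).** For each $k$, let $q_k$ be a positive distribution on $\mathcal S$. The averaged rates $\sum_iq_k(i)R_i(k,l)$ are irreducible, so they have a unique stationary law $a>0$. Hence $\rho_{ik}=a_kq_k(i)$ is the unique feasible array with conditional laws $q_k$. Let $\rho^*$ be the array obtained from $q_k(i)\propto e^{-U^k_i}$.

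The function $x\log(y/x)$ is concave and at most $y$. So $\Psi$ is concave and $w<\infty$. The constraints are linear and have a positive solution. Lagrange duality [20, Theorem 28.2] therefore gives $F$ such that
$$\Psi(\rho)-\sum_{i,k}F_kJ_{ik}(\rho)\le w$$
for every positive probability array. The left side is homogeneous of degree one and is a sum over the rows of $\rho$. Put $\rho_{ik}=b_{ik}u_k$ in row $i$ and scale the other rows to zero. This gives (3.2).

**Part (2).** We can write $\rho^*_{ik}=b_{ik}u_k$ with $u$ independent of $i$. At this $u$, the left sides of (3.2) sum over $i$ to $\sum_{i,k}J_{ik}(\rho^*)\log u_k=0$. Hence $w\ge0$.

If $w=0$, this $u$ maximizes each of the left sides. Differentiation with respect to $\log u_k$ gives
$$\rho^*_{ik}\sum_lR_i(k,l)\log\frac{u_l}{u_k}+J_{ik}(\rho^*)=0 .$$
Summing over $i$ shows that $\log u$ is harmonic for the averaged rates, and hence constant. Thus $J(\rho^*)=0$, so the rule is balanced.

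Conversely, let the rule be balanced with weights $a$. Write a feasible array as $\rho_{ik}=a_ke^{-U^k_i}u_{ik}$. The terms of $\Psi$ containing $\log a$ cancel by feasibility. Since $\log x\le x-1$,
$$\Psi(\rho)\le\sum_{i,k,l}a_ke^{-U^k_i}R_i(k,l)(u_{il}-u_{ik})=0.\qquad\square$$

## Appendix B. Proof of Theorem 3.2

Let $p=1+\eta\in(1,2]$ and $p'=p/\eta$.

**Part (1).** We claim that for every $\varepsilon>0$ and all sufficiently small $\eta$,
$$\sum_{k,l}b_{ik}u_kR_i(k,l)(u_l^\eta-u_k^\eta)\le\eta(w+\varepsilon)\sum_kb_{ik}u_k^p\qquad\text{for all }i\text{ and }u\ge0.\tag{B.1}$$
Otherwise, by homogeneity and compactness, (B.1) fails for one $i$ along sequences $\eta_m\to0$ and $u^m\to u$ with $\max_ku^m_k=1$.

Let $\psi(x,y)=x\log(y/x)$, extended by $\psi(0,y)=0$ and by $\psi(x,0)=-\infty$ for $x>0$. In all cases $\psi(x+\epsilon,y+\epsilon)\to\psi(x,y)$ as $\epsilon\downarrow0$. So (3.2), written in terms of $\psi$, holds at $u$. Moreover,
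$$\limsup_m\ u^m_k\,\frac{(u^m_l)^{\eta_m}-(u^m_k)^{\eta_m}}{\eta_m}\le\psi(u_k,u_l).$$
This is clear if $u_k,u_l>0$. If $u_k>0=u_l$, it follows from monotonicity in $u^m_l$. If $u_k=0$, it follows from the upper bound $u^m_k\log(1/u^m_k)$.

Dividing the failed inequality by $\eta_m$ and passing to the limit gives $(w+\varepsilon)\sum_kb_{ik}u_k\le w\sum_kb_{ik}u_k$, a contradiction.

Fix $\varepsilon$ and $p$ so that (B.1) holds and $p^2(w+\varepsilon)\tau<4$.

**Part (2).** Assume for now that the initial density is bounded. Let $m(dy,k)=b_{f(y)k}\,\mu(dy)$. Its restriction to label $k$ is $Z_k\mu^k$, where $Z_k=\sum_i\pi_ib_{ik}$. Let $h_t$ be the density of $(Y_t,k_t)$ with respect to $m$. By reversibility, with $i=f(y)$,
$$\partial_th(y,k)=A^kh(\cdot,k)(y)+b_{ik}^{-1}\sum_lb_{il}h(y,l)R_i(l,k)-r_{ik}h(y,k).$$
The switching terms are a bounded perturbation on $L^p(m)$. We may assume that $h_0$ is in the domain of the generator, after approximating it by the probability densities $\epsilon^{-1}\int_0^\epsilon h_s\,ds$.

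We use the Stroock–Varopoulos inequality [5, 16]. It states that for nonnegative $h$ in the $L^p$ domain of a reversible Markov generator $A^k$,
$$-\int h^{\eta}A^kh\,d\mu^k\ge\frac{4\eta}{p^2}\,\mathcal E^k(h^{p/2}).$$
Put $\Phi=\int h_t^p\,dm$. This inequality and (B.1), applied with $u_k=h(y,k)$, give
$$\Phi'\le-\frac{4\eta}{p}\sum_kZ_k\mathcal E^k(h^{p/2})+p\eta(w+\varepsilon)\Phi .$$

Let $P_{ik}=\Pr(X_t=i,k_t=k)$. By Jensen's inequality, the squared mean of $h(\cdot,k)^{p/2}$ over cell $i$ is at most $(P_{ik}/\pi_ib_{ik})^p$. The local inequality in (2.1) therefore gives
$$\tau\sum_kZ_k\mathcal E^k(h^{p/2})\ge\Phi-\sum_{i,k}P_{ik}^p(\pi_ib_{ik})^{-\eta}\ge\Phi-\max_{i,k}(\pi_ib_{ik})^{-\eta}.$$
Hence
$$\Phi'\le-\eta\Big(\frac4{p\tau}-p(w+\varepsilon)\Big)\Phi+C .$$
The bracket is positive, so $\sup_t\Phi<\infty$. The bound is uniform over $\mathcal C(\tau,B)$.

**Part (3).** Fix $i$ and $k$, and put $\varphi=e^{LA^k}1_{\{f=i\}}$. Let $\mathcal F_s$ be the history of $(Y,k)$ up to time $s$. Along a path of $A^k$, the probability of no switch is the reciprocal of the exponential in $\omega_s$. Hence, on $\{k_s=k\}$,
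$$\mathbb E[\omega_s1_{\{X_{s+L}=i\}}|\mathcal F_s]=\varphi(Y_s),\qquad\mathbb E[\omega_s^2|\mathcal F_s]\le e^{\bar rL}=\sqrt t .$$
The variables $\xi_s=1_{\{k_s=k\}}(\omega_s1_{\{X_{s+L}=i\}}-\varphi(Y_s))$ are orthogonal at time differences of at least $L$. So $\mathbb E(\int_0^{t'}\xi_s\,ds)^2\le2Lt'\sqrt t$.

Since $p'\ge2$ and $|\varphi-\pi^k_i|\le1$, Hölder's inequality gives
$$\mathbb E\big[1_{\{k_s=k\}}|\varphi(Y_s)-\pi^k_i|\big]\le\Phi^{1/p}\big(Z_k\operatorname{Var}_{\mu^k}\varphi\big)^{1/p'} .$$
Therefore
$$\frac{\mathbb E|W^k_i-N^k\pi^k_i|}{t'}\le\Big(\frac{2L\sqrt t}{t'}\Big)^{1/2}+C\big(\operatorname{Var}_{\mu^k}\varphi\big)^{1/p'}.\tag{B.2}$$

The variance tends to zero by ergodicity and the spectral theorem. On $\mathcal C(\tau,B)$ it is at most $e^{-2L/\tau}$. Since $N^{\hat k}\ge t'/K$, both statements follow, with any $\alpha<\min\{1/4,\,1/(p'\bar r\tau)\}$.

An unbounded initial density can be approximated in total variation by bounded ones. The same approximation then holds for the laws of the trajectories, so consistency carries over. $\square$

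## Appendix C. Proof of Theorem 3.3

Choose $\lambda>1/\tau$ and a feasible $\rho$ with $\Psi(\rho)>4\lambda$.

**Part (1). Construction.** Let $\delta,\Lambda>0$, let $d_{ik}$ be integers, and let $H\le\infty$. The latent states are the pairs $(i,z)$, where $i$ is the cell and $z$ is an integer *height* with $0\le z\le H$.

Put $\mu(i,z)=c_0e^{-\delta z}$ for $z\ge1$, and choose $\mu(i,0)$ so that cell $i$ has mass $\pi_i$. Take $c_0$ small enough that $\mu(i,0)\ge\pi_i/2$ for all $H$, and that the same holds with $\pi'$ in place of $\pi$. Define $\kappa$ and the distributions $q_k$ by
$$4\kappa\sinh^2(\delta/4)=\lambda,\qquad q_k(j)\propto e^{\delta d_{jk}-U^k_j}.$$

Under label $k$ there are three kinds of moves. Moves leading above $H$ are suppressed.

* **(a)** From $z\ge1$, the height increases by one at rate $\kappa e^{-\delta/2}$ and decreases by one at rate $\kappa e^{\delta/2}$. The rate from $(i,0)$ to $(i,1)$ is set by detailed balance.
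* **(b)** The state $(i,z)$ jumps to $(j,z+d_{ik}-d_{jk})$ at rate $\Lambda q_k(j)$, provided that both heights are at least $1$.
* **(c)** The state $(i,0)$ jumps to $(j,0)$ at rate $\Gamma\pi^k_j\pi_i/\mu(i,0)$, where $1/\Gamma=\tau-1/\lambda$.

Moves (b) preserve $\sigma=z+d_{ik}$. They are reversible because $\mu^k(i,z)\propto e^{-\delta\sigma}q_k(i)$ for $z\ge1$. Moves (c) have the symmetric flux $\Gamma\pi^k_i\pi^k_j$. The systems for $\pi$ and $\pi'$ have the same weights and the same outgoing rates at all positive heights.

**Part (2). Relaxation time.** For a sequence $v$ with $v_0=0$, put $|v|^2=\sum_{z\ge1}e^{-\delta z}v_z^2$, and assume that this is finite. The shifted sequence $(v_{z-1})$ has norm at most $e^{-\delta/2}|v|$. The triangle inequality gives
$$\kappa e^{\delta/2}\sum_{z\ge1}e^{-\delta z}(v_z-v_{z-1})^2\ge\kappa e^{\delta/2}(1-e^{-\delta/2})^2|v|^2=\lambda|v|^2.\tag{C.1}$$

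Let $\mathcal E_a$ and $\mathcal E_c$ be the contributions of (a) and (c) to $\mathcal E^k(\varphi)$. By (C.1), the function $\varphi(i,z)-\varphi(i,0)$ has squared $L^2(\mu^k)$ norm at most $\mathcal E_a/\lambda$. The function $\varphi(i,0)$ has variance $\mathcal E_c/\Gamma$. Hence
$$\operatorname{Var}_{\mu^k}\varphi\le\big(\sqrt{\mathcal E_a/\lambda}+\sqrt{\mathcal E_c/\Gamma}\big)^2\le(1/\lambda+1/\Gamma)\,\mathcal E^k(\varphi)=\tau\,\mathcal E^k(\varphi).$$
This holds for all values of $\delta,\Lambda,d,H$ and for any set of labels.

**Part (3). Drift.** Set $d_{ik}=\lfloor(U^k_i+\log\rho_{ik})/\delta\rfloor$. Consider the *free process*, in which $z$ ranges over $\mathbb Z$, moves (a) and (b) are unrestricted, and the label switches by the rule. In this process $(X_t,k_t)$ is a finite irreducible chain. Its stationary law $\tilde\rho$ satisfies
$$\Lambda\Big(q_k(i)\sum_j\tilde\rho_{jk}-\tilde\rho_{ik}\Big)+J_{ik}(\tilde\rho)=0 .$$

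Summing over $i$ shows that $\tilde\rho$ is feasible. Let $\delta\to0$ and $\Lambda\to\infty$. Then $q_k$ tends to the conditional law of $\rho$ given $k$, and the bracket tends to zero. By the uniqueness in Part (1) of Appendix A, $\tilde\rho\to\rho$.

Only switches and moves (a) change $\sigma$. So the mean velocity of $\delta\sigma$ is
$$v=\sum_{i,k,l}\tilde\rho_{ik}R_i(k,l)\,\delta(d_{il}-d_{ik})-\lambda\delta\coth(\delta/4)\ \longrightarrow\ \Psi(\rho)-4\lambda>0 .$$
Fix $\delta$ and $\Lambda$ with $v>0$.

**Part (4). Escape.** Let $\mathcal G$ be the generator of the free process. Since $z-\sigma$ is bounded, the height has mean velocity $v/\delta$. The Poisson equation for the finite chain gives a function $\chi(i,k)$ with $\mathcal G(z+\chi)=v/\delta$. For small $\vartheta>0$, the function $\Theta=e^{-\vartheta(z+\chi)}$ therefore satisfies
$$\mathcal G\Theta=\big(-\vartheta v/\delta+O(\vartheta^2)\big)\Theta\le0 .$$

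Let $D=1+\max|d_{ik}-d_{jk}|$. Both systems have the free rates for $D\le z\le H-D$. For $z>H-D$, their generators applied to $\Theta$ are at most $Ce^{-\vartheta H}$. Starting from $(1,z_0)$, optional stopping gives
$$\Pr(\text{the height falls below }D\text{ by time }t)\le C\big(e^{-\vartheta z_0}+te^{-\vartheta H}\big).$$

Fix a large $z_0$. The right side is at most $1/2$ for all $t$ if $H=\infty$, and for $t\le e^{\vartheta H/2}$ if $H$ is large and finite. Both systems start at $(1,z_0)$ with probability $c_0e^{-\delta z_0}$. From there they can be coupled to agree until the height reaches $0$. Their path laws thus share a part of mass at least $c_0e^{-\delta z_0}/2$, which proves both statements. $\square$

## Appendix D. Proof of Theorem 3.4

For a balanced rule, apply Theorems 3.1 and 3.2. Now let the rule be unbalanced, so that $J=J(\rho^*)\ne0$. Since $\sum_iJ_{ik}=0$, there is $i_0\ne1$ whose row in $J$ is nonzero.

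**Part (1). A finite system with a current.** Take states $1,\dots,n$ of weight $1$, with state $i$ in cell $i$. Join state $1$ to each $i\notin\{1,i_0\}$ by an edge with proposal rate $\Lambda$.

Join $1$ to $i_0$ by $2n$ paths of two edges each. Their midpoints $y_j$ and $y'_j$ lie in cell $j$ and have weight $\epsilon$. The proposal rates on these paths are $\Lambda a_j/\epsilon$ and $\Lambda a'_j/\epsilon$, where $a,a'$ are positive vectors.

Put $\beta^k=(e^{-U^k_j})_j$. For small $\epsilon$, the conductances $\mu^k(y)A^k(y,y')$ along these paths are proportional to $a_j\beta^k_j$ and $a'_j\beta^k_j$. All ratios of conductances under label $k$ are independent of $\Lambda$ and $\epsilon$.

In the stationary state of $(Y,k)$, the currents under label $k$ form the electrical flow for these conductances. The sources of the flow are the net inflows due to switching. Let $\Lambda\to\infty$ and then $\epsilon\to0$. As in Part (3) of Appendix C, the stationary law tends to $\rho^*$. So the sources tend to $J_{ik}$ at state $i$ and to zero at the midpoints.

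The total current from $i_0$ to $\{y_1,\dots,y_n\}$, summed over labels, therefore tends to
$$\sum_kJ_{i_0k}\,\frac{\langle a,\beta^k\rangle}{\langle a+a',\beta^k\rangle}.$$
No two of the $\beta^k$ are proportional, so the terms have different poles. This rational function is thus nonzero at some positive $a,a'$. Fix parameters for which the current $I$ is nonzero.

**Part (2). Lifting the current.** Take one copy of this graph at each height $z\in\mathbb Z$. Redirect the edges between $i_0$ and $y_j$ so that they join $(i_0,z)$ to $(y_j,z+\operatorname{sign}I)$. Multiply the weights at height $z$ by $e^{-\delta z}$.

The Metropolis rates are invariant under shifts of $z$. The mean velocity of the height is $|I|$ at $\delta=0$, so it remains positive for small $\delta>0$. Fix such a $\delta$, keep the heights $z\ge0$, and normalize the weights.

Each level is connected. The differences $\varphi(y,z)-\varphi(1,z)$ and $\varphi(1,z)-\varphi(1,z-1)$ are sums along paths of bounded length, with conductances at least $ce^{-\delta z}$. Together with (C.1), this gives $\tau_{\rm glob}<\infty$.

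Obtain a second system by doubling the weight of $(1,0)$. This changes $\pi$, keeps $\tau_{\rm glob}$ finite, and changes rates only at height $0$. Start both systems in equilibrium. The argument in Part (4) of Appendix C, with the finite chain $(y,k)$ in place of $(i,k)$, shows that they are inseparable. $\square$

## Appendix E. Proof of Theorem 4.2

Assumption 4.1 gives $\|g_i\|=g_0$ and $\sum_ig_i=0$. Every $U\in\mathbb L$ has mean zero, so $\min_iU_i\le-\|U\|/(n-1)$.

**Part (1). The $L^p$ bound.** Follow Part (2) of Appendix B with
$$b_{iU}=e^{-\varepsilon\|U\|-U_i},\qquad0<\varepsilon\le1/n .$$
Then $Z_U\ge1/B$. For $U'=U+g_i$, the ratio $b_{iU}/b_{iU'}$ lies between $1$ and $e^{(1+\varepsilon)g_0}$. In particular, the switching terms are again bounded on $L^p(m)$.

Fix $y$ in cell $i$, and omit $y$ and $i$ from the notation. Young's inequality gives
$$p\,b_Uh_Uh_{U'}^\eta\le b_U(b_U/b_{U'})^\eta h_U^p+\eta\,b_{U'}h_{U'}^p .$$
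The map $U\mapsto U'$ is a bijection of $\mathbb L$. Hence switching contributes to $\Phi'$ the amount
$$p\theta\int\sum_Ub_Uh_U(h_{U'}^\eta-h_U^\eta)\,d\mu\le\theta\big(e^{\eta(1+\varepsilon)g_0}-1\big)\Phi .$$

By the global inequality in (2.1) and Jensen's inequality, the latent dynamics contributes at most $-\frac{4\eta}{p\tau}(\Phi-B^\eta)$. Since $\gamma\tau<4$, the total coefficient of $\Phi$ is negative for small $\varepsilon$ and $\eta$. Hence $\sup_t\Phi\le C$.

**Part (2). Tightness of the bias.** Let $\zeta(i,U)=(U_i+\varepsilon\|U\|/2)_+$. Since $x^{p'}e^{-x}$ is bounded for $x\ge0$,
$$\int\zeta^{p'}dm\le C\sum_Ue^{-\varepsilon\|U\|/2}<\infty .$$
Hölder's inequality gives $\mathbb E\,U_{X_t}(t)\le C-\frac\varepsilon2\mathbb E\|U(t)\|$.

Let $\mathcal Q(U)=\frac12U^{\mathrm T}G^+U\ge0$, where $G^+$ is the pseudoinverse. Then
$$\mathcal Q(U+g_i)-\mathcal Q(U)=U_i+g_0/2.\tag{E.1}$$
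Consequently,
$$0\le\mathbb E\,\mathcal Q(U(t))\le\theta\int_0^t\Big(C-\frac\varepsilon2\mathbb E\|U(s)\|\Big)ds,$$
which is the asserted bound on the bias.

For large $M$, with probability arbitrarily close to one, the time average of $\|U(s)\|$ over $[0,t']$ is at most $M$. On this event, at least half of the time is spent in the finite set $\{\|U\|\le2M\}$. The most visited label thus has $N^{\hat k}\ge c_Mt'$ for some $c_M>0$, and its norm is at most $M/c_M$. Applying (B.2) to these finitely many labels proves the first statement.

**Part (3). Impossibility.** Choose $1/\tau<\lambda<\gamma/4$. Use Parts (1) and (2) of Appendix C with $H=\infty$, $\Lambda=1$ and $d_{iU}=\lfloor U_i/\delta\rfloor$. Then $|q_U(i)-1/n|\le(e^\delta-1)/n$.

In the free process, each hill raises $\delta\sigma$ by at least $g_0-\delta$. Hence, almost surely,
$$\liminf_{t\to\infty}\delta\sigma_t/t\ge\theta(g_0-\delta)-\lambda\delta\coth(\delta/4).$$
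The right side tends to $\gamma-4\lambda>0$ as $\delta\to0$.

The process $1_{\{X_t=i\}}-\int_0^t(q_{U(s)}(i)-1_{\{X_s=i\}})\,ds$ is a martingale with bounded jumps and bounded jump rate. So is the number of hills placed at $i$ minus $\theta$ times the time spent there. Both are $o(t)$ almost surely. Since $\sum_ig_i=0$, it follows that
$$\limsup_{t\to\infty}\|U(t)\|/t\le\gamma(e^\delta-1).$$

For small $\delta$, therefore, $\min_j(\sigma_t-d_{jU(t)})\to\infty$. From a sufficiently large initial height, this minimum stays at least $1$ forever with positive probability. While it does, both systems have the free rates. They are thus inseparable. $\square$

## Appendix F. Proof of Theorem 4.4

The matrices $P_U=e^{A^U}$ have positive entries. At integer times, $(Y_t,U(t))$ is a Markov chain on $\mathcal Y\times\mathbb L$, with a kernel that we call $\mathcal K$. It is irreducible because $\sum_ig_i=0$, and recurrent by hypothesis. Hence $\ell\to\infty$ almost surely. Note that $|\mathbb L_L|\le(L+1)^n$, and that $e^{-Lg_0-U_i}\le1$ on $\mathbb L_L$.

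**Part (1). Sampling error.** Let $\hat\rho(\cdot|i,U)$ be the empirical law of $Y_s$ over the visits used in Step 1. Define $\bar T$ by (4.1), with $\hat p_L(i,U;j)$ replaced by
$$\sum_y\hat\rho(y|i,U)\,\mathcal K^L\big((y,U),f^{-1}(j)\times\{0\}\big).$$
The difference between these two quantities is an average of $\ell^{2n+3}$ conditionally centered indicators. Two of them are orthogonal if their visit numbers differ by at least $L$. So each entry of $\hat T-\bar T$ has $L^2$ norm at most $(\ell+1)^n(2\ell/\ell^{2n+3})^{1/2}=O(1/\ell)$. By the Borel–Cantelli lemma, $\hat T-\bar T\to0$ almost surely.

**Part (2). Removing hills.** Define a backward kernel $\tilde{\mathcal K}$ as follows. From $(y',U')$, set $U=U'-g_{f(y')}$, and then draw $y$ from $P_U(y',\cdot)$.

Let $m(y,U)=\mu(y)e^{-U_{f(y)}}$. Removing the hill multiplies $m$ by exactly $e^{g_0}$. Together with reversibility, this gives
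$$m(y,U)\,\mathcal K\big((y,U),(y',U')\big)=e^{g_0}\,m(y',U')\,\tilde{\mathcal K}\big((y',U'),(y,U)\big).$$
Let $\nu^j_L$ be the law after $L$ backward steps started from $\mu(\cdot|j)\otimes\delta_0$. Iterating the identity yields
$$\pi_i\bar T_{ij}=\frac{\pi_j}\ell\sum_{L=1}^\ell\ \sum_U\sum_{y\in f^{-1}(i)}\nu^j_L(y,U)\,\frac{\hat\rho(y|i,U)}{\mu(y|i)}.\tag{F.1}$$

**Part (3). Local equilibrium of the backward chain.** Fix $j$, and let $\Pi$ denote averaging over cells with respect to $\mu$. Put
$$\mathcal H_L=\sum\nu^j_L\log\frac{\nu^j_L}m+Lg_0,\qquad\varphi_L=\sqrt{\nu^j_L/m},\qquad e_L=\|\varphi_L-\Pi\varphi_L\|_2,$$
with norms in $L^2(m)$. We have $\mathcal H_0=-\log\pi_j$. The support of $\nu^j_L$ has $m$-mass at most $(L+1)^ne^{Lg_0}$. Jensen's inequality therefore gives $\mathcal H_L\ge-n\log(L+1)$.

Removing a hill is a bijection that lowers the relative entropy by $g_0$. Let $h$ be the density after the $L$-th removal, and let $P$ act as $P_U$ on label $U$, so that $\varphi_L^2=Ph$. Then $\mathcal H_{L-1}-\mathcal H_L$ is the relative entropy of $m(y,U)P_U(y,y')h(y,U)$ with respect to $m(y,U)P_U(y,y')\varphi_L(y',U)^2$. Relative entropy dominates the squared Hellinger distance, so
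$$\mathcal H_{L-1}-\mathcal H_L\ge\|\sqrt h\|_2^2+\|\varphi_L\|_2^2-2\langle\sqrt h,P\varphi_L\rangle\ge\langle\varphi_L,(I-P^2)\varphi_L\rangle .$$

Take a finite $\tau>\tau_{\rm loc}$. As quadratic forms, $-A^U\ge(I-\Pi)/\tau$, and hence
$$I-P_U^2\ge I-(I-2A^U)^{-1}\ge\frac2{\tau+2}(I-\Pi).$$
Summing over $L$ gives $\sum_{L\le\ell}e_L^2\le C\log(\ell+1)$. Moreover,
$$\|\varphi_L^2-\Pi(\varphi_L^2)\|_{L^1(m)}\le2\|\varphi_L^2-(\Pi\varphi_L)^2\|_{L^1(m)}\le4e_L .$$

The last factor in (F.1) is at most $1/\min\mu$. We may therefore replace $\nu^j_L$ there by $m\,\Pi(\varphi_L^2)$, with total error $O(\sqrt{\log\ell/\ell})$. After this replacement, $\hat\rho$ sums to one and disappears. Thus
$$\pi_i\bar T_{ij}=\pi_j\Xi_{ji}+o(1),\qquad\Xi_{ji}=\frac1\ell\sum_{L=1}^\ell\nu^j_L(f=i),\tag{F.2}$$
and $\Xi$ is a stochastic matrix.

**Part (4). Identification of $\pi$.** The backward chain enters cell $1$ at its first step with positive probability. While it stays there, it uses the biases $U=-g_j-sg_1$, $s=1,2,\dots$

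Assumption 4.1 gives $G_{i1}<g_0$ for $i\ne1$. Since $P_U(y,y')\le m(y',U)/m(y,U)$, the probability of leaving cell $1$ at stage $s$ is at most $Ce^{-cs}$. It is also less than one. So the chain stays in cell $1$ forever with positive probability, and $\Xi_{j1}\ge c$ for all $j$ and $\ell$. Hence $\Xi$ contracts the oscillation $\max u-\min u$ by the factor $1-c$.

For a probability vector $x$, put $u_i=x_i/\pi_i$. By Part (1) and (F.2), almost surely and uniformly in $x$,
$$(x\hat T-x)_j=\pi_j(\Xi u-u)_j+o(1).$$
This tends to zero at $x=\pi$, and hence at the minimizer. At the minimizer the oscillation of $u$ therefore tends to zero. Since $\sum_i\pi_iu_i=1$, we obtain $x\to\pi$.

**Part (5). Metropolis systems.** The rates inside a cell do not depend on $U$, and each cell is connected. So $\tau_{\rm loc}<\infty$.

All rates are bounded above, and the rates of edges entering a cell that minimizes $U$ are bounded below. So $P_U(y,\cdot)$ gives probability at least $c$ to such a cell, for all $y$ and $U$. The bound $P_U(y,y')\le m(y',U)/m(y,U)$ shows that the mean of $(U_{f(y')}-U_{f(y)})_+$ under $P_U(y,\cdot)$ is at most $C$.

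It follows that $D_t=U_{X_{t+1}}(t)-\min_iU_i(t)$ satisfies
$$\mathbb ED_t\le(1-c)(\mathbb ED_{t-1}+2g_0)+C,$$
so $\mathbb ED_t$ is bounded. By (E.1), the mean increment of $\mathcal Q$ is at most $C-\mathbb E\|U(t)\|/(n-1)$. Since $\mathcal Q\ge0$, the time averages of $\mathbb E\|U(t)\|$ are bounded. A transient chain would have $\|U(t)\|\to\infty$, so the chain is recurrent. $\square$
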